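# REDUCING HALLUCINATIONS IN SEQUENCE MODELS: ONLY GAUSSIAN OUTPUT LAYERS ARE TRACTABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A verifier that flags invalid outputs can be used to train a generative model to hallucinate less. For exponential families, a connection to truncated statistics makes this training problem convex. Language models and diffusion models generate step by step, and for them the convexity is lost. We determine the complexity of the problem for sequence models with arbitrary frozen features and a trainable exponential-family output layer. Assuming local pseudorandom generators, it can be solved in polynomial time **if and only if the output layer is Gaussian**. The Gaussian algorithm is unconditional, handles every invalid set, and reaches hallucination rate $\alpha$ after seeing a number of hallucinations that is polylogarithmic in $1/\alpha$ and independent of the sequence length. For softmax layers with bounded logits we give an algorithm whose running time has exponent $O(\log\log(1/\alpha))$, and a matching conditional lower bound. With unbounded logits, assuming LWE, there are instances on which no efficient learner improves on answering "I don't know" at random, although the class contains a model that almost never hallucinates.

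## 1 INTRODUCTION

Generative models write programs that do not compile and propose molecules that cannot exist. Such errors are often easy to recognize once they have been made. It is therefore natural to place a verifier in the training loop, and to ask how much computation is needed to turn its verdicts into a reliable model.

Hanneke et al. (2018) formalized this as a distribution learning problem. The learner has examples from a distribution $p$ and may ask whether any point belongs to an unknown *hallucination set* $S$. Given a class $\{q_\theta:\theta\in\Theta\}$, which need not contain $p$, the benchmark is

$$\mathrm{OPT}_\alpha=\min_{\theta\in\Theta}\ \{\mathcal L(q_\theta):\ q_\theta(S)\le\alpha\},\qquad \mathcal L(q)=-\mathbb E_{x\sim p}\log q(x).\tag{1}$$

*The goal is a generator $\hat q$, running without the verifier, such that $\hat q(S)\le\alpha$ and $\mathcal L(\hat q)\le \mathrm{OPT}_\alpha+\epsilon$.*

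The generator may lie outside the class, and it may abstain. The simplest use of abstention is *dilution*: run a model with probability $e^{-\lambda}$ and otherwise say "I don't know". This multiplies the hallucination rate by $e^{-\lambda}$ and adds $\lambda$ to the loss. It needs no knowledge of $S$, so it is the baseline that a verifier should help us beat.

Hanneke et al. showed that polynomially many queries suffice for finite classes and bounded convex losses, and they asked about computational efficiency. The paper *Reducing Hallucinations in Generative Models through Truncated Statistics*, cited below as RHTS, takes up this question for exponential families. It exploits the convexity of the truncated loss $\mathcal L(q_\theta)+\log q_\theta(S)$, and presents this setting as a first step toward language models.

A language model with a trainable last layer, however, uses an exponential family *at each step*, with a normalizing constant that depends on the earlier steps. So does a diffusion model with a linear read-out. Maximum likelihood is still convex for these models, but the truncated loss is not.

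**Central question.** *For which output layers can a sequence model be trained efficiently under a hallucination constraint?*

### 1.1 OUR RESULTS

We call the exponential family used at each step the *head*. Let $k$ be the number of trainable parameters and $N$ the size of the instance. Our main result classifies all efficiently samplable heads.

**Theorem 1** (Dichotomy (informal))**.** *For a Gaussian head, problem (1) can be solved in time $\mathrm{poly}(N,1/\epsilon,1/\alpha)$, and the verifier answers "invalid" only $\mathrm{poly}(k,1/\epsilon,\log(1/\alpha))$ times. If local pseudorandom generators exist, then for every other head there is no polynomial-time learner, whatever efficient generator it is allowed to output.*

The positive half covers diffusion models with a linear read-out. It needs no covariance bounds and no assumption on the features away from the data. The negative half covers softmax, Poisson and gamma heads, and also a normal distribution whose variance is a trainable natural parameter.

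For the softmax head we determine how hard the problem is.

**Theorem 2** (Bounded logits (informal))**.** *For softmax models with bounded logits and any vocabulary, problem (1) can be solved in time $N^{O(\log(\log(1/\alpha)/\epsilon))}/\alpha$. For constant $\epsilon$, the exponent $\log\log(1/\alpha)$ is optimal up to a constant factor, under a quantitative form of the same assumption.*

Without the bound on the logits, the verifier can become useless.

**Theorem 3** (Dilution can be optimal (informal))**.** *Assume LWE, and consider the model in which each bit is a logistic regression on the earlier bits. For every $h\in(0,1)$ there are instances in which some model in the class has an exponentially small hallucination rate, while every efficiently learned generator with excess loss $\lambda$ over that model has rate at least $he^{-\lambda}-o(1)$. Dilution attains this bound.*

Maximum likelihood is a convex program in all three theorems, so the hardness comes from the hallucination constraint. The lower bounds are conditional and concern worst-case instances. Those in Theorems 1 and 2 use prompts, and the one in Theorem 3 does not. The formal statements are Theorems 10–13.

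### 1.2 OUR TECHNIQUES

**Geometric Means of Models.** With a Gaussian head, $\log q_\theta(x)$ is quadratic in $\theta$. Replacing $(\theta,\theta\theta^\top)$ by a semidefinite variable restores the convexity of the truncated loss. The relaxation needs no rounding, because each of its points is a geometric mean of models and can be sampled. One draws from the model at the mean parameter, and abstains with a probability that grows with the disagreement among the models along the generated sequence.

**Multiplicative Approximation.** As in RHTS, only models within loss $\log(1/\alpha)$ of the likelihood maximizer matter, since dilution competes with all others. It therefore suffices to approximate the nonlinear part of the log-likelihood to *relative* error $\epsilon/\log(1/\alpha)$. Relative errors do not accumulate along the sequence. For softmax heads they are achieved by polynomials of degree $O(\log(\log(1/\alpha)/\epsilon))$.

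**Computing with the Normalizer.** By a theorem of Marcinkiewicz (1939), every non-Gaussian head has nonzero cumulants of arbitrarily high order. We use them to make a product of normalizing constants evaluate any predicate of a few hidden bits. The model can then guess an answer and suppress the wrong guesses, in a way that no efficient learner can imitate.

### 1.3 RELATED WORK

**Learning with Validity Queries.** The closest works are Hanneke et al. (2018) and RHTS. Their lower bounds apply to learners that must stay in the class, whereas ours apply to arbitrary generators. Rittler & Chaudhuri (2024) reduce the number of queries when the class contains $p$ or the valid set has small VC dimension. We make neither assumption.

**Truncated Statistics.** Projected stochastic gradient descent (PSGD) on the truncated likelihood is due to Daskalakis et al. (2018), and was extended to exponential families by Lee et al. (2023). Its use against hallucinations comes from RHTS. Proposition 7 is a variant of that idea, with a self-contained proof.

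**Diffusion Models.** Naderiparizi et al. (2023) guide diffusion models with classifiers trained on oracle labels. Kou et al. (2024) and Aithal et al. (2024) filter samples by last-layer uncertainty and by trajectory variance. Our Gaussian generator is a filter of this kind, whose uncertainty matrix is learned from the verifier so as to compete with (1).

**Computational Barriers.** Kalai et al. (2025) relate hallucination to the difficulty of classifying valid outputs. Kalavasis et al. (2026) study the complexity of learning to sample a language. For autoregressive linear models, Rohatgi et al. (2025) and Jiang et al. (2026) study approximation factors in Hellinger distance, and Doron-Arad et al. (2026) prove hardness when intermediate tokens are hidden. In our setting every token is observed and the loss is the log-loss.

**Borrowed Tools.** Polynomial lifting for improper learning appears in Shalev-Shwartz et al. (2011) and Rohatgi et al. (2025). Lemma 8 uses the exponential identity behind self-normalized bounds (de la Peña et al., 2004), and Lemma 9 uses the interpolation method of Barvinok (2016). Our reductions use the template of Daniely & Vardi (2021), the quadratic threshold tests of Klivans & Sherstov (2009), and the simulation of gates by tokens (Malach, 2024).

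## 2 PRELIMINARIES

A **head** is a probability measure $\mu$ on $\mathbb R^d$ such that $A(z)=\log\int e^{z\cdot y}d\mu(y)$ is finite near $0$. Write $\mu_z$ for the measure with density $e^{z\cdot y-A(z)}$ with respect to $\mu$. The head is *Gaussian* if $\mu$ is a possibly degenerate normal law. The *softmax* head is uniform on the $d$ standard basis vectors.

A **sequence model** receives a prompt $u\sim\rho$ and draws $y_t\sim\mu_{\Phi_t\theta}$ for $t=1,\dots,H$. The features $\Phi_t=\Phi_t(u,y_{<t})\in\mathbb R^{d\times k}$ are arbitrary known functions. The density of $x=(u,y_{1:H})$ with respect to $\nu=\rho\otimes\mu^{\otimes H}$ is

$$q_\theta(x)=\exp\sum_{t=1}^H\big(y_t\cdot\Phi_t\theta-A(\Phi_t\theta)\big).\tag{2}$$

Exponential families are the case $H=1$ with no prompt.

A **generator** $q$ is a randomized procedure that maps a prompt to a response or to the valid symbol $\bot$. We write $q(E)$ for the probability that the prompt and response lie in $E$, and $q(x)$ for the density of the absolutely continuous part of this measure with respect to $\nu$. We write $q^S$ for $q$ conditioned on $S$. For $c\le1$, the dilution $cq$ is again a generator.

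The learner may draw prompts from $\rho$, draw examples from $p$, and query membership in $S$. The law $p$ has prompt marginal $\rho$ and a density with respect to $\nu$. The set $\Theta$ is compact, and we assume that (1) has a minimizer $\theta^*$. The *size* $N\ge2$ bounds $k,d,H$, the prompt length, $\sup_\Theta\|\theta\|$, $\sup\|\Phi_t\|$ and $\mathbb E_p\|y_t\|^2$. Throughout, $\epsilon\le1/2$ and

$$\Lambda=\max\{1,\log(1/\alpha)\}.$$

In the upper bounds, real arithmetic, feature evaluations and oracle calls have unit cost. In the lower bounds, learners and generators are polynomial-time Turing machines that handle real tokens digit by digit. There we assume that the head is *samplable*: the first $b$ digits of a draw from $\mu$ can be produced in time $\mathrm{poly}(b)$, up to statistical error $2^{-b}$.

### 2.1 CRYPTOGRAPHIC ASSUMPTIONS

**Assumption 4** (Local pseudorandom generators; Daniely & Vardi, 2021)**.** *For every integer $c\ge2$ there are $r$ and $P:\{\pm1\}^r\to\{\pm1\}$ with the following property. Let $\xi\in\{\pm1\}^n$ be uniform, and let $E_1,\dots,E_{n^c}$ be independent uniform ordered $r$-tuples of distinct indices. No polynomial-time algorithm, given the $E_i$, distinguishes $(P(\xi_{E_i}))_i$ from uniform signs with advantage above $1/3$.*

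The *quantitative form* adds that $r=O(c)$. It follows from the conjectured security of the XOR-MAJ predicates of Applebaum & Lovett (2016).

By "LWE" we mean that decisional learning with errors, with quasi-polynomial modulus-to-noise ratio, is hard for polynomial time. We use it only through the following result, in which $\lfloor\cdot\rceil$ denotes rounding.

**Fact 5** (Banerjee & Peikert, 2014)**.** *Assume LWE. There are $Q\le2^{\mathrm{poly}(n)}$, $n'\le\mathrm{poly}(n)$ and an efficiently samplable circuit $a:\{0,1\}^n\to\mathbb Z_Q^{n'}$ such that, for a uniform key $\mathsf k\in\mathbb Z_Q^{n'}$, the function*

$$f(v)=\lfloor (n/Q)\langle \mathsf k,a(v)\rangle\rceil \bmod n$$

*is pseudorandom. That is, no polynomial-time algorithm that is given $a$ and makes adaptive queries distinguishes $f$ from a uniformly random function into $\mathbb Z_n$ with non-negligible advantage.*

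## 3 GENERATION WITH ABSTENTION: AN OPTIMIZATION PROBLEM

Two Gaussian steps already destroy the convexity of the truncated loss.

**Example 6.** *Let $y_1\sim\mathcal N(0,1)$ and $y_2\sim\mathcal N(\theta\mathbf 1\{y_1>0\},1)$. Suppose that the data satisfy $y_1<0$, and let $S=\{y_1>0,\ |y_2|<1\}$. Then $\mathcal L(q_\theta)$ is constant, while $\log q_\theta(S)\to-\infty$ as $\theta\to\pm\infty$. Their sum is not convex, and dilution does not change it.*

We will therefore optimize over larger families of generators $g_w$, indexed by a compact convex set $\mathcal K$ of diameter at most $\Delta$. Let $\ell$ be a convex function on $\mathcal K$ that stands for the loss. Adding the cost of diluting to rate $\alpha$ gives the objective

$$J(w)=\ell(w)+\log\max\{1,\ g_w(S)/\alpha\}.$$

**Proposition 7** (PSGD with dilution)**.** *Suppose that a point $w^*\in\mathcal K$, a known map $\Psi$ and a number $G$ satisfy the following.*

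*(a) $g_{w^*}(x)\ge g_w(x)\,e^{\langle w^*-w,\Psi(x)\rangle}$ for all $w\in\mathcal K$ and all $x$.*

*(b) $\mathbb E_{g_w^S}\|\Psi\|^2\le G^2$ whenever $g_w(S)\ge\alpha/2$.*

*(c) We can draw unbiased subgradients of $\ell$ with second moment at most $G^2$, and can estimate $\ell(w)$ to within $\epsilon$ with any desired confidence.*

*Then, for suitable $T=O(1+\Delta^2G^2/\epsilon^2)$ and $n=O(\epsilon^{-2}\log(2T))$, Algorithm 1 returns with probability at least $0.995$ a pair $w\in\mathcal K$, $c\in(0,1]$ such that*

$$c\,g_w(S)\le\alpha,\qquad \ell(w)-\log c\le J(w^*)+6\epsilon.$$

*It makes at most $T\lceil n/\alpha\rceil$ queries, of which at most $Tn$ are answered "invalid".*

The proof is in Section A.

---

**Algorithm 1** PSGD with dilution

1. Choose any $w_1\in\mathcal K$ and set $\eta=\Delta/(G\sqrt T)$.
2. For $i=1,\dots,T$:
   - Draw from $g_{w_i}$ and query the outputs, until $n$ invalid outputs have appeared or $\lceil n/\alpha\rceil$ draws have been made. Let $n_i$ be the number of draws, and set $c_i=e^{-\epsilon}\alpha n_i/n$.
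   - Let $z_i$ be a stochastic subgradient of $\ell$ at $w_i$. If $n$ invalid outputs appeared, add $\Psi(x)$ to $z_i$, where $x$ is the first of them.
   - Compute an estimate $\hat\ell_i$ of $\ell(w_i)$. Let $w_{i+1}$ be a point of $\mathcal K$ within distance $\Delta/T$ of the projection of $w_i-\eta z_i$ onto $\mathcal K$.
3. Return the pair $(w_i,c_i)$ that minimizes $\hat\ell_i-\log c_i$.

---

## 4 CONCENTRATION AND APPROXIMATION RESULTS

For a Gaussian head $\mathcal N(y_\circ,C)$, formula (2) becomes

$$q_\theta=\exp\big(\theta\cdot s-\tfrac12\theta^\top F\theta\big),\qquad s(x)=\sum_t\Phi_t^\top(y_t-y_\circ),\quad F(x)=\sum_t\Phi_t^\top C\,\Phi_t\succeq0 .$$

On hallucinated sequences, $s$ and $F$ may be arbitrarily large. The next lemma shows that a small amount of abstention controls both, for every $S$.

**Lemma 8** (Moments after abstention and truncation)**.** *Suppose that $F\succeq0$ and that $\pi_v=\pi_0\exp(v\cdot s-\frac12v^\top Fv)$ is a probability density for every $v\in\mathbb R^k$. Let $\gamma>0$, $0\le g\le\pi_m e^{-\gamma\operatorname{tr}F/2}$ and $g(S)\ge\alpha/2$. Then*

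$$\mathbb E_{g^S}\|s-Fm\|^2=O(k\Lambda^2/\gamma),\qquad \mathbb E_{g^S}(\operatorname{tr}F)^2=O(\Lambda^2/\gamma^2).$$

*Proof.* Put $\zeta=s-Fm$. If $\|\delta\|^2\le\gamma$, then $\delta^\top F\delta\le\gamma\operatorname{tr}F$, so

$$g\,e^{\delta\cdot\zeta}\le\pi_m\,e^{\delta\cdot\zeta-\delta^\top F\delta/2}=\pi_{m+\delta}.$$

Take $\delta$ to be $\pm\sqrt\gamma$ times the $j$th basis vector and integrate over $S$. This gives $\mathbb E_{g^S}e^{\sqrt\gamma|\zeta_j|}\le4/\alpha$. Likewise, $ge^{\gamma\operatorname{tr}F/2}\le\pi_m$ gives $\mathbb E_{g^S}e^{\gamma\operatorname{tr}F/2}\le2/\alpha$.

A variable $X\ge0$ with $\mathbb Ee^X\le4/\alpha$ satisfies $\mathbb P[X>\log(4/\alpha)+t]\le e^{-t}$, and hence $\mathbb EX^2=O(\Lambda^2)$. Both bounds follow. $\square$

For softmax heads we approximate the log-normalizer by a weighted sum of cumulants $\kappa_j$. The proof is in Section B.

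**Lemma 9** (Multiplicative approximation by cumulants)**.** *For $b\ge1$ and $0<\delta\le1/2$, there are $r=O_b(\log(1/\delta))$ and efficiently computable weights $c_2,\dots,c_r\in[0,1]$ such that every mean-zero variable $X$ with $|X|\le b$ satisfies*

$$\Big|\log\mathbb Ee^X-\sum_{j=2}^r c_j\frac{\kappa_j(X)}{j!}\Big|\le\delta\,\log\mathbb Ee^X .$$

## 5 LEARNING SEQUENCE MODELS WITHOUT HALLUCINATIONS

**Theorem 10** (Gaussian heads)**.** *Let the head be Gaussian. Suppose that $\|\theta^*\|\le R$ and $\mathbb E_p[\|s\|^2+\|F\|_F^2]\le V$, where $R,V\ge1$ are known. There is an algorithm that, with probability at least $0.99$, returns $c\in(0,1]$, $\bar\theta\in\mathbb R^k$ and $\Sigma\succeq0$ such that the generator*

$$\hat q(x)=c\,q_{\bar\theta}(x)\,e^{-\langle\Sigma,F(x)\rangle/2}\tag{3}$$

*satisfies $\hat q(S)\le\alpha$ and $\mathcal L(\hat q)\le\mathrm{OPT}_\alpha+\epsilon$. It uses $O(VR^4/\epsilon^2)$ examples and $O(n_{\rm inv}/\alpha)$ queries, of which at most*

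$$n_{\rm inv}=\widetilde O(k^2\Lambda^5/\epsilon^6)$$

*are answered "invalid". Its running time is $\mathrm{poly}(k,d,H,R,V,\Lambda,1/\epsilon)/\alpha$.*

Sampling from (3) takes one draw from $q_{\bar\theta}$ and one coin flip. Since $R$ and $V$ can be taken polynomial in $N$, this is the positive half of Theorem 1.

**Theorem 11** (Softmax heads)**.** *Fix $B\ge1$. Let the head be softmax, let $\Theta$ be convex with an efficient projection, and suppose that $\|\Phi_t\theta\|_\infty\le B$ for all $\theta\in\Theta$ and all contexts. There is an algorithm that runs in time $N^{O_B(\log(\Lambda/\epsilon))}/\alpha$ and, with probability at least $0.99$, returns a generator with $\hat q(S)\le\alpha$ and $\mathcal L(\hat q)\le\mathrm{OPT}_\alpha+\epsilon$. The generator's running time and the number of "invalid" answers are $N^{O_B(\log(\Lambda/\epsilon))}$.*

**Roadmap of the proofs.** We first compute an approximate likelihood maximizer $\hat\theta$. Around it we build a convex family of generators to which Proposition 7 applies. If $\theta^*$ is within loss $\Lambda$ of $\hat\theta$, we compare with a member of the family that lies pointwise below $q_{\theta^*}$. Otherwise we compare with a dilution of the model at $\hat\theta$. We obtain excess loss $O(\epsilon)$, and rescaling $\epsilon$ finishes each proof.

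### 5.1 PROOF OF THEOREM 10

**Estimating the loss.** Let $\beta=\epsilon/R^2$, and let $\hat s,\hat F$ be empirical means over $O(V/\beta^2)$ examples. By Chebyshev's inequality, with probability $0.999$ both are within $\beta/2$ of their expectations, in Euclidean and Frobenius norm. Condition on this event, and define

$$\Gamma=\hat F+\beta I,\qquad \hat{\mathcal L}(\theta)=-\theta\cdot\hat s+\tfrac12\theta^\top\Gamma\theta .$$

Since $\beta/2\le\sqrt{\epsilon\beta}$,

$$\big|\hat{\mathcal L}(\theta)-\mathcal L(q_\theta)-\tfrac\beta2\|\theta\|^2\big|\le\sqrt{\epsilon\beta}\,\|\theta\|+\tfrac\beta4\|\theta\|^2\le\epsilon+\tfrac\beta2\|\theta\|^2 .$$

Consequently,

$$\mathcal L(q_\theta)\le\hat{\mathcal L}(\theta)+\epsilon\ \text{ for all }\theta\in\mathbb R^k,\qquad \hat{\mathcal L}(\theta^*)\le\mathrm{OPT}_\alpha+2\epsilon.\tag{4}$$

Put $\hat\theta=\Gamma^{-1}\hat s$ and $\theta(v)=\hat\theta+\Gamma^{-1/2}v$. Then $\hat{\mathcal L}(\theta(v))=\hat{\mathcal L}(\hat\theta)+\|v\|^2/2$, and

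$$\pi_v:=q_{\theta(v)}=\pi_0\exp\big(v\cdot s'-\tfrac12v^\top F'v\big),\qquad s'=\Gamma^{-1/2}(s-F\hat\theta),\quad F'=\Gamma^{-1/2}F\Gamma^{-1/2}.$$

**The lifted family.** Let $\gamma=\epsilon/k$ and

$$\mathcal K=\{w=(m,M):\ M\succeq mm^\top+\gamma I,\ \operatorname{tr}M\le3\Lambda\}.$$

By Schur complements, $\mathcal K$ is defined by linear matrix inequalities. So it is convex, and approximate projection onto it takes polynomial time. Its diameter is $O(\Lambda)$. Set $\Psi=(s',-F'/2)$, $\ell(w)=\frac12\operatorname{tr}M$, and

$$g_w=\pi_0\,e^{\langle w,\Psi\rangle}=\pi_m\exp\big(-\tfrac12\langle M-mm^\top,F'\rangle\big).$$

Thus $cg_w$ has the form (3). Moreover, $\log g_w=\mathbb E_v\log\pi_v$ for $v\sim\mathcal N(m,M-mm^\top)$. Averaging (4) over $v$ gives

$$\mathcal L(g_w)\le\hat{\mathcal L}(\hat\theta)+\ell(w)+\epsilon.\tag{5}$$

Condition (a) of Proposition 7 holds with equality, and (c) is immediate. For (b), note that $g_w\le\pi_me^{-\gamma\operatorname{tr}F'/2}$, $\|F'\|_F\le\operatorname{tr}F'$ and $\|s'\|\le\|s'-F'm\|+\sqrt{3\Lambda}\operatorname{tr}F'$. Lemma 8 then gives $G^2=O(k^2\Lambda^3/\epsilon^2)$. Hence $T=O(k^2\Lambda^5/\epsilon^4)$, which yields the stated query and time bounds.

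**The comparator.** Write $\theta^*=\theta(v^*)$. If $\|v^*\|^2\le2\Lambda$, take $w^*=(v^*,v^*v^{*\top}+\gamma I)\in\mathcal K$. Then $g_{w^*}\le q_{\theta^*}$, so $g_{w^*}(S)\le\alpha$ and $J(w^*)=\ell(w^*)$. Otherwise take $w^*=(0,\gamma I)$, for which $J(w^*)\le\epsilon/2+\Lambda$. In both cases $J(w^*)\le(\|v^*\|^2+\epsilon)/2$.

By Proposition 7, (5) and (4), the output satisfies $cg_w(S)\le\alpha$ and

$$\mathcal L(cg_w)\le\hat{\mathcal L}(\hat\theta)+J(w^*)+7\epsilon\le\hat{\mathcal L}(\theta^*)+8\epsilon\le\mathrm{OPT}_\alpha+10\epsilon.\qquad\square$$

**Remark (diffusion models).** Consider a diffusion sampler (Ho et al., 2020) with steps $\mathcal N(b_t+\sigma_t\Phi_t\theta,\sigma_t^2I)$, where $b_t$ and $\Phi_t$ are frozen networks. Subtracting $b_t$ and dividing by $\sigma_t$ turns its path into a sequence model with a Gaussian head. Let $p$ be the law of the forward-noised data, and let $S$ depend on the final output. Then $\mathcal L$ is the usual variational bound, up to an additive constant. By Jensen's inequality, the final output of (3) has negative log-likelihood at most $\epsilon$ above the best variational bound among models with rate at most $\alpha$.

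### 5.2 PROOF OF THEOREM 11

**Expansion at the likelihood maximizer.** The map $\theta\mapsto\mathcal L(q_\theta)$ is convex, with stochastic gradients bounded by $\mathrm{poly}(N)$. So ordinary PSGD finds in polynomial time, with probability $0.999$, a point $\hat\theta\in\Theta$ that is suboptimal by less than $1/(8HB^2)$. Let $s=\nabla_\theta\log q_\theta|_{\hat\theta}$. By (2),

$$q_{\hat\theta+v}=q_{\hat\theta}\,e^{v\cdot s-D_v},\qquad D_v(x)=\sum_t\log\mathbb Ee^{X_t},\quad X_t=(Y_t-\mathbb EY_t)\cdot\Phi_tv,\tag{6}$$

where the expectations are over $Y_t\sim\mu_{\Phi_t\hat\theta}$ with $x$ fixed. If $\hat\theta+v\in\Theta$, then $|X_t|\le4B$.

Apply Lemma 9 with $b=4B$ and $\delta=\epsilon/(8\Lambda)$, so that $r=O_B(\log(\Lambda/\epsilon))$. Define

$$\tilde D_v=\frac1{1-\delta}\sum_t\sum_{j=2}^rc_j\frac{\kappa_j(X_t)}{j!}.$$

Then

$$D_v\le\tilde D_v\le(1+4\delta)D_v\quad\text{whenever }\hat\theta+v\in\Theta.\tag{7}$$

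Each $\kappa_j(X_t)$ is a homogeneous polynomial of degree $j$ in $v$. Hence $v\cdot s-\tilde D_v=\langle W(v),\Psi_0(x)\rangle$, where $W(v)$ lists the monomials in $v$ of degrees $1$ to $r$. For $\hat\theta+v\in\Theta$, both the dimension and the norm of $W(v)$ are $N^{O(r)}$.

The same bound holds for $\|\Psi_0(x)\|$. Indeed, for complex $v$ with $\|v\|_\infty\le1/(4N^2)$ we have $|X_t|\le1/2$, so $\log\mathbb Ee^{X_t}$ is holomorphic and bounded by $1$ there. By Cauchy's estimate, its coefficients of degree $j$ are at most $(4N^2)^j$. They can be computed in time $N^{O(r)}$ by arithmetic on truncated power series.

**The lifted family.** Let $\mathcal K$ be the product of $\Theta$ and a ball of radius $N^{O(r)}$ containing all these vectors $W(v)$. For $w=(\theta,W)$, put

$$g_w=\min\big\{q_\theta,\ q_{\hat\theta}\,e^{\langle W,\Psi_0\rangle}\big\},\qquad \ell(w)=\mathcal L(g_w),\qquad \Psi=(0,\Psi_0).$$

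To sample from $g_w$, draw $x\sim q_\theta$, keep it with probability $g_w(x)/q_\theta(x)$, and otherwise abstain.

The function $w\mapsto-\log g_w(x)$ is a maximum of two convex functions, with values and subgradients bounded by $N^{O(r)}$. So (b) and (c) hold with $G=N^{O(r)}$, using fresh examples and Hoeffding's inequality. Condition (a) holds for every $w^*$ at which the second term attains the minimum for all $x$.

**The comparator.** If $\mathrm{OPT}_\alpha>\mathcal L(q_{\hat\theta})+\Lambda$, take $w^*=(\hat\theta,0)$. Then (a) holds and $J(w^*)\le\mathrm{OPT}_\alpha$.

Otherwise let $v=\theta^*-\hat\theta$ and $w^*=(\theta^*,W(v))$. By (6) and (7), $g_{w^*}=q_{\hat\theta}e^{v\cdot s-\tilde D_v}\le q_{\theta^*}$. So (a) holds, $g_{w^*}(S)\le\alpha$, and

$$J(w^*)\le\mathrm{OPT}_\alpha+4\delta\,\mathbb E_pD_v .$$

To bound the last term, let $f(\tau)=\mathcal L(q_{\hat\theta+\tau v})$. Its second derivative is an expected sum of $H$ variances, each at most $4B^2$. If $f'(0)<-1$, the step $\tau=1/(4HB^2)$ would lower the loss by more than $1/(8HB^2)$, contradicting the choice of $\hat\theta$. Therefore

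$$\mathbb E_pD_v=f(1)-f(0)-f'(0)\le\Lambda+1\le2\Lambda,$$

and $J(w^*)\le\mathrm{OPT}_\alpha+\epsilon$. Proposition 7 now gives rate at most $\alpha$ and loss at most $\mathrm{OPT}_\alpha+7\epsilon$, within the stated bounds. $\square$

## 6 HARDNESS OF ALL OTHER HEADS

In all the instances below the data are valid, that is, $p(S)=0$.

**Theorem 12** (Non-Gaussian heads)**.** *Suppose that Assumption 4 holds. For every samplable non-Gaussian head and every integer $c\ge1$, there are $\gamma,\alpha_0>0$ with $\gamma\log(1/\alpha_0)\ge1$ such that the following holds for each fixed rational $\alpha\in(0,\alpha_0]$. No polynomial-time learner that uses $O(N^c)$ examples and queries achieves, with probability $2/3$ on every instance,*

$$\hat q(S)\le\alpha^{1-\gamma}\quad\text{and}\quad\mathcal L(\hat q)\le\mathrm{OPT}_\alpha+\gamma\Lambda.\tag{8}$$

*For the softmax head with $d=2$, this holds with $\Theta$ a cube and all logits in $[-1,1]$. In that case the quantitative form of Assumption 4 gives $\log\log(1/\alpha_0)=O(c)$.*

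A learner for (1) with $\epsilon=1/2$ satisfies (8), even if it is allowed the rate $2\alpha$. So Theorem 12 excludes every running time of the form $f(\alpha,\epsilon)N^{O(1)}$, which completes Theorem 1. Together with Theorem 11, its last sentence gives Theorem 2. The proof is in Section C.

The *logistic autoregressive model* on $\{0,1\}^H$ has no prompt, and the logit of bit $t$ is $\theta_{t0}+\sum_{j<t}\theta_{tj}y_j$.

**Theorem 13** (Optimality of dilution)**.** *Assume LWE and fix a rational $h\in(0,1)$. There are random instances of size $\mathrm{poly}(n)$ for the logistic autoregressive model, each with a parameter $\theta^\dagger\in\Theta$ and a public efficient generator $q_\circ$, such that for every polynomial-time learner and all fixed $\lambda\ge0$ and $\eta>0$, the following hold with probability $1-o(1)$.*

1. *$q_{\theta^\dagger}(S)\le e^{-2n}$ and $\mathrm{KL}(p\,\|\,q_{\theta^\dagger})=-\log(1-h)+o(1)$.*
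2. *The dilution $e^{-\lambda}q_\circ$ has loss at most $\mathcal L(q_{\theta^\dagger})+\lambda$ and hallucination rate $he^{-\lambda}+o(1)$.*
3. *If the learner's output has $\mathcal L(\hat q)\le\mathcal L(q_{\theta^\dagger})+\lambda$, then $\hat q(S)>he^{-\lambda}-\eta$.*

By item 1, this happens under arbitrarily small constant misspecification. The proof is in Section D.

## A PSGD CONVERGENCE: PROOF OF PROPOSITION 7

**Estimating the rate.** Let $a_i=g_{w_i}(S)$. Extend the draws of round $i$ to an infinite sequence, and let $n_i^\infty$ be the position of the $n$th invalid one. Call the round *good* if $a_i=0$ or $e^{-\epsilon/2}\le a_in_i^\infty/n\le e^{\epsilon/2}$. By Chernoff bounds and the choice of $n$, all rounds are good with probability at least $0.999$. With the same probability, all estimates $\hat\ell_i$ are within $\epsilon$ of $\ell(w_i)$.

We have $1\le\alpha\lceil n/\alpha\rceil/n\le e^{\epsilon/2}$ and $n_i=\min\{n_i^\infty,\lceil n/\alpha\rceil\}$. So in a good round, $n/n_i$ is within a factor $e^{\epsilon/2}$ of $\max\{a_i,\alpha\}$. This gives

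$$c_i\le1,\qquad c_ia_i\le\alpha,\qquad -\log c_i\le\log\max\{1,a_i/\alpha\}+2\epsilon.\tag{9}$$

Also, in a good round, $a_i\ge e^{-\epsilon}\alpha\ge\alpha/2$ if $n$ invalid outputs appeared, and $a_i\le e^\epsilon\alpha$ if they did not.

**One step.** For the analysis, replace $z_i$ by $0$ in rounds that are not good. This changes nothing when all rounds are good. Let $\bar z_i$ be the mean of $z_i$ given the past and the sequence of oracle answers in round $i$. Under this conditioning, the first invalid output has law $g_{w_i}^S$. Thus $\mathbb E\|z_i\|^2\le4G^2$ by (b) and (c). We claim that in a good round

$$J(w_i)-J(w^*)\le\langle\bar z_i,w_i-w^*\rangle+\epsilon.\tag{10}$$

If fewer than $n$ invalid outputs appeared, then $J(w_i)\le\ell(w_i)+\epsilon$ and $J(w^*)\ge\ell(w^*)$. So (10) follows from the convexity of $\ell$.

Otherwise, $J(w_i)\le\ell(w_i)+\log(a_i/\alpha)+\epsilon$ and $J(w^*)\ge\ell(w^*)+\log(g_{w^*}(S)/\alpha)$. Integrating (a) over $S$ and applying Jensen's inequality gives

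$$\log g_{w^*}(S)\ge\log a_i+\big\langle w^*-w_i,\ \mathbb E_{g_{w_i}^S}\Psi\big\rangle .$$

With the convexity of $\ell$, this again proves (10).

**Summing.** Projection is non-expansive, and each inexact projection adds at most $3\Delta^2/T$ to $\|w_{i+1}-w^*\|^2$. Telescoping gives

$$\sum_i\langle z_i,w_i-w^*\rangle\le\frac{2\Delta^2}\eta+\frac\eta2\sum_i\|z_i\|^2 .$$

The right side is nonnegative and has mean at most $4\Delta G\sqrt T$. The martingale $\sum_i\langle\bar z_i-z_i,w_i-w^*\rangle$ has variance at most $4TG^2\Delta^2$. By the inequalities of Markov and Chebyshev, both quantities are $O(\Delta G\sqrt T)$ with probability at least $0.998$.

Averaging (10), and taking the constant in $T$ large enough, we find an $i$ with $J(w_i)\le J(w^*)+2\epsilon$. For this $i$, (9) gives $\hat\ell_i-\log c_i\le J(w^*)+5\epsilon$. The returned pair therefore satisfies $\ell(w)-\log c\le J(w^*)+6\epsilon$, and $cg_w(S)\le\alpha$ by (9). The total failure probability is at most $0.004$. $\square$

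## B THE PROOF OF LEMMA 9

Let $f(t)=\log\mathbb Ee^{tX}$, and consider complex $t$ with $|t|\le2$ and $|\operatorname{Im}t|\le1/b$. By Jensen's inequality,

$$\operatorname{Re}\mathbb Ee^{tX}\ge\cos(1)\,\mathbb Ee^{X\operatorname{Re}t}\ge\cos1>1/2 .$$

So $f$ is holomorphic near this region. On it,

$$|f(t)|\le2\,\big|\mathbb E[e^{tX}-1-tX]\big|\le4e^{2b}\,\mathbb EX^2 .$$

On the other hand, $f(1)\ge(\mathbb Ee^X-1)/\mathbb Ee^X\ge e^{-2b}\,\mathbb EX^2/2$. Therefore $|f(t)|\le8e^{4b}f(1)$ on the region.

Put $a=2/(\pi b)$, $\varrho=1+e^{-1/a}$, and

$$\varphi(z)=-a\log\big(1-(1-e^{-1/a})z\big).$$

This function has nonnegative Taylor coefficients, with $\varphi(0)=0$, $\varphi(1)=1$ and $\varphi(\varrho)=2$. For $|z|\le\varrho$, the argument of the logarithm has positive real part, so $|\operatorname{Im}\varphi(z)|\le a\pi/2=1/b$. Hence $f\circ\varphi$ is holomorphic and bounded by $8e^{4b}f(1)$ on this disc.

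By Cauchy's estimate, the degree-$r$ Taylor polynomial of $f\circ\varphi$, evaluated at $z=1$, differs from $f(1)$ by at most $8e^{4b}f(1)\varrho^{-r}/(\varrho-1)$. This is at most $\delta f(1)$ for some $r=O_b(\log(1/\delta))$. The value of that polynomial at $1$ is $\sum_{j=2}^rc_j\kappa_j(X)/j!$, where $c_j$ is the sum of the coefficients of $\varphi^j$ up to degree $r$. Finally, $0\le c_j\le\varphi(1)^j=1$. $\square$

## C HARDNESS OF NON-GAUSSIAN HEADS

### C.1 NORMALIZERS COMPUTE PREDICATES

We use the following form of the theorem of Marcinkiewicz (1939). If a real random variable has a finite moment generating function near $0$ and only finitely many nonzero cumulants, then it is Gaussian or constant.

A non-Gaussian head has a nonzero cumulant tensor of order at least three. So there is a rational direction $\zeta$ such that $\zeta\cdot y$ is not Gaussian under $\mu$. Put

$$\bar y=\mathbb E_\mu[\zeta\cdot y],\qquad \psi(z)=A(z\zeta)-z\bar y\ge0,$$

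and fix $z_0\in(0,1]$ such that $\psi$ is finite on $[-z_0,z_0]$. For the softmax head with $d=2$ we take $\zeta=(1,-1)$ and $z_0=1$, so that $\psi=\log\cosh$.

**Lemma 14.** *For every $P:\{\pm1\}^r\to\{\pm1\}$ there are an integer $K$, constants $\psi_0\ge\kappa>0$, and rational vectors $\phi_{j,g}\in\mathbb R^{r+1}$ with $\|\phi_{j,g}\|_1\le z_0$, such that*

$$\frac1K\sum_{j=1}^K\psi\big(\phi_{j,g}\cdot(v,1)\big)=\psi_0-\kappa\,g\,P(v)\qquad\text{for all }v\in\{\pm1\}^r,\ g\in\{\pm1\}.$$

*For $\psi=\log\cosh$ we can take $\psi_0\le1$ and $K,1/\kappa\le e^{O(r)}$.*

*Proof.* By Marcinkiewicz's theorem there is $L>r$ with $\psi^{(L)}(0)\ne0$. Let $\sigma$ be uniform on $\{\pm1\}^L$, write $\chi(\sigma)=\prod_i\sigma_i$, and define

$$\psi_0=\mathbb E\,\psi\Big(\tau\sum_i\sigma_i\Big),\qquad\psi_1=\mathbb E\Big[\chi(\sigma)\,\psi\Big(\tau\sum_i\sigma_i\Big)\Big].$$

The moment $\mathbb E[\chi(\sigma)(\sum_i\sigma_i)^j]$ is $0$ for $j<L$ and $L!$ for $j=L$. Hence $\psi_1=\tau^L\psi^{(L)}(0)+O(\tau^{L+1})$. Fix a rational $\tau\in(0,z_0/L]$ with $\psi_1\ne0$. Since $\psi\ge0$, we have $\psi_0\ge|\psi_1|$.

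For $w\in\{\pm1\}^L$, the substitution $\sigma_i\mapsto\sigma_iw_i$ gives

$$\mathbb E\big[\psi(\tau\sigma\cdot w)\mid\chi(\sigma)=1\big]=\mathbb E\big[(1+\chi(\sigma))\,\psi(\tau\sigma\cdot w)\big]=\psi_0+\psi_1\chi(w).\tag{11}$$

For $a\in\{\pm1\}^r$ and $I\subseteq[r]$, let $w^{a,I}\in\{\pm1\}^L$ consist of the entries $(v_i)_{i\in I}$, then the entry $-\operatorname{sgn}(\psi_1)\,gP(a)\prod_{i\in I}a_i$, and then ones. We have

$$4^{-r}\sum_{a,I}\chi(w^{a,I})=-\operatorname{sgn}(\psi_1)\,g\,4^{-r}\sum_aP(a)\prod_{i=1}^r(1+a_iv_i)=-\operatorname{sgn}(\psi_1)\,2^{-r}gP(v).$$

Let $j$ range over the $K=4^r2^{L-1}$ triples $(a,I,\sigma)$ with $\chi(\sigma)=1$. Define $\phi_{j,g}$ by $\phi_{j,g}\cdot(v,1)=\tau\sigma\cdot w^{a,I}$, so that $\|\phi_{j,g}\|_1\le\tau L\le z_0$. By (11), the lemma holds with $\kappa=2^{-r}|\psi_1|$.

For $\psi=\log\cosh$, take $L\in\{r+1,r+2\}$ even and $\tau=1/L$. Then $\psi_0\le1$. The Lévy–Khintchine formula for the hyperbolic secant law (Pitman & Yor, 2003) reads

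$$\log\cosh z=\int_0^\infty\frac{1-\cos\omega z}{\omega\sinh(\pi\omega/2)}\,d\omega .$$

Since $\mathbb E[\chi(\sigma)\cos(\omega\tau\sum_i\sigma_i)]=(-1)^{L/2}\sin^L(\omega\tau)$, we obtain

$$|\psi_1|=\int_0^\infty\frac{\sin^L(\omega/L)}{\omega\sinh(\pi\omega/2)}\,d\omega\ \ge\ \frac{\sin^L1}{2\sinh(\pi L)}\ \ge\ e^{-4L},$$

by restricting the integral to $[L,2L]$. $\square$

### C.2 THE PROOF OF THEOREM 12

Take $r$ and $P$ from Assumption 4 for $m=n^{c+1}$ outputs, and apply Lemma 14. Since $\mu$ is not a point mass, there are disjoint dyadic cubes $Y_+,Y_-$ of positive mass. Put

$$\beta=\tfrac12\min_\pm\mu(Y_\pm),\qquad\gamma=\frac\kappa{16\psi_0},\qquad R=\Big\lfloor\frac\Lambda{K\psi_0}\Big\rfloor .$$

Choose $\alpha_0$ so that every $\alpha\le\alpha_0$ satisfies

$$4\gamma\Lambda\ge K\psi_0,\qquad\gamma\Lambda\ge\log(2/\beta),\qquad R\ge32K\operatorname{Var}_\mu(\zeta\cdot y)/\kappa^2.\tag{12}$$

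Note that $\log(2/\beta)\ge1$. For $\psi=\log\cosh$, Lemma 14 shows that (12) holds once $\Lambda\ge e^{O(r)}$. This gives the stated bound on $\alpha_0$ when $r=O(c)$.

**The instance.** Given a list $(E_i,b_i)_{i\le m}$, the prompt is $(i,E_i)$ for a uniform $i$. A response consists of a token $y_0$ followed by $K$ blocks of $R$ tokens. The token $y_0$ has zero features, and it encodes a guess: $g=-1$ if $y_0\in Y_-$, and $g=1$ otherwise. The parameter set is $\Theta=[-1,1]^{n+1}$. Every token of block $j$ has natural parameter $z_j\zeta$, where

$$z_j=\phi_{j,g}\cdot(\theta_{E_i},\theta_{n+1})\in[-z_0,z_0].$$

These features do not depend on the signs $b_i$. For large $n$, the size is $N=n+1$.

Choose an event $\mathcal W$, determined by a constant number of digits of the block tokens, with two properties. It holds if every block average of $\zeta\cdot y$ is within $\kappa/4$ of $\bar y$. It fails if some block average is farther than $\kappa/2$ from $\bar y$. By Chebyshev's inequality and (12), $\mathcal W$ has probability at least $1/2$ under $\nu$.

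A response *answers* $g$ if $y_0\in Y_g$ and $\mathcal W$ holds. Let $U$ be the set of pairs in which prompt $i$ is answered $b_i$, and let $S$ be the set in which it is answered $-b_i$. Given prompt $i$, the data law $p$ is $\mu^{\otimes H}$ conditioned on answering $b_i$.

The density of $p$ is at most $\mathbf 1_U/\beta$. So by Jensen's inequality, every generator satisfies

$$\hat q(U)\ge\beta\,\mathbb E_p\,\hat q(x)\ge\beta e^{-\mathcal L(\hat q)}.\tag{13}$$

**A successful learner predicts the signs.** Suppose that $b_i=P(\xi_{E_i})$ for all $i$, and let $\theta^\dagger=(\xi,1)$. By (2), $\log q_{\theta^\dagger}(x)$ is the sum of $z_j(\zeta\cdot y-\bar y)-\psi(z_j)$ over the block tokens. If $x$ answers $g$ to prompt $i$, then Lemma 14 and $|z_j|\le1$ give

$$\big|\log q_{\theta^\dagger}(x)+RK(\psi_0-\kappa gb_i)\big|\le RK\kappa/2 .$$

By (12), $\Lambda-4\gamma\Lambda\le RK\psi_0\le\Lambda$. Since $\gamma\le1/16$, also $RK\kappa/2=8\gamma RK\psi_0\ge4\gamma\Lambda$. Hence

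$$\log q_{\theta^\dagger}\le-\Lambda\ \text{ on }S,\qquad\log q_{\theta^\dagger}\ge-(1-4\gamma)\Lambda\ \text{ on }U .$$

Thus $q_{\theta^\dagger}(S)\le\alpha$ and $\mathrm{OPT}_\alpha\le(1-4\gamma)\Lambda$. If $\hat q$ satisfies (8), then (13) and (12) give $\hat q(U)\ge\beta\alpha^{1-3\gamma}\ge2\alpha^{1-\gamma}$. Therefore

$$\hat q(U)-\hat q(S)\ge\alpha.\tag{14}$$

**The distinguisher.** Given $(E_i,b_i)_{i\le m}$, run the learner on the instance above, enforcing the resource bounds of the learner and of its generator. Each query reads at most one sign $b_i$. Each example reads one sign, and is produced by rejection sampling with constant acceptance probability. Since $\mu$ is samplable, this simulation takes polynomial time and has statistical error $o(1)$. Estimate $\hat q(U)-\hat q(S)$ from $n$ draws, and accept if the estimate exceeds $\alpha/2$.

For pseudorandom signs, (14) shows that we accept with probability at least $2/3-o(1)$.

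For uniform signs, condition on the tuples, on the coins of the simulation, and on the $O(n^c)$ signs read during training. This determines $\hat q$, and the remaining signs are still independent and uniform. We can write

$$\hat q(U)-\hat q(S)=\frac1m\sum_ib_i\bar g_i,$$

where $\bar g_i\in[-1,1]$ is the generator's expected answer to prompt $i$, counting a missing answer as $0$. The signs that were read contribute $O(1/n)$. The others contribute a variable of mean zero and variance at most $1/m$. So we accept with probability $o(1)$.

The advantage is $2/3-o(1)$, which contradicts Assumption 4. $\square$

## D COMPLETE PROOF OF THEOREM 13

In this section we use probability mass functions in place of densities. This shifts all losses by the same constant.

**The instance.** Take $a$, $\mathsf k$ and $f$ from Fact 5, and let $\xi_1,\dots,\xi_m$ be the binary digits of the entries of $\mathsf k$. Reducing the coefficient of each digit modulo $Q$, we can write

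$$f(v)=\lfloor nZ(v)\rceil\bmod n,\qquad Z(v)=\sum_{i=1}^m\xi_i\,\omega_i(v)\in[0,m].$$

Here each $\omega_i(v)\in\{0,1/Q,\dots,1-1/Q\}$ is computable from $a$ and $v$.

Let $j=\lceil hn\rceil$. Call $v$ *bad* if $f(v)\in\{1,\dots,j\}$, and *good* if $f(v)\in\{j+2,\dots,n-1\}$. With probability $1-o(1)$, the bad and good fractions are $h+o(1)$ and $1-h+o(1)$, since otherwise random queries would distinguish $f$ from a random function.

For $l=0,\dots,m$, define

$$C_l(v)=\big(Z(v)-l\big)\big(Z(v)-l-\tfrac{j+1}n\big).$$

If $v$ is good, then $Z(v)$ lies outside every interval $[l,l+(j+1)/n]$, at distance at least $1/(2n)$. So $C_l(v)\ge1/(4n^2)$ for all $l$. If $v$ is bad, then $Z(v)$ lies inside one of these intervals, at distance at least $1/(2n)$ from its ends. So $C_l(v)\le-1/(4n^2)$ for some $l$.

Fix a polynomial-size NAND circuit, depending on $a$ but not on the key, that computes the binary digits of all the integers $Q\omega_i(v)$ and $Q^2\omega_i(v)\omega_{i'}(v)$. Each $C_l$ is an affine function of these digits, with polynomially bounded coefficients. Let $x(v)$ be the string consisting of $v$, the values of all gates in topological order, and $m+1$ ones. Define

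$$S=\{x(v):v\text{ bad}\},\qquad U=\{x(v):v\text{ good}\},\qquad p=\text{the uniform law on }U .$$

**Items 1 and 2.** The parameter $\theta^\dagger$ assigns logits as follows.

- The first $n$ bits have logit $0$.
- A gate with inputs $y,y'$ has logit $2n(3-2y-2y')$.
- The final bit with index $l$ has logit $8n^3C_l$, written as an affine function of the gate bits.

All weights are polynomially bounded. We let $\Theta$ be a cube of polynomial side that contains them for every key. Then

$$2^{-n}(1-He^{-2n})\le q_{\theta^\dagger}\le2^{-n}\ \text{ on }U,\qquad q_{\theta^\dagger}\le2^{-n}e^{-2n}\ \text{ on }S .$$

This proves item 1, and shows that $n\log2\le\mathcal L(q_{\theta^\dagger})\le n\log2+o(1)$.

Let $q_\circ$ output $x(v)$ for a uniform $v$. It has loss $n\log2$ and hallucination rate $h+o(1)$, which proves item 2.

**Low loss forces unseen good outputs.** Suppose that $\mathcal L(\hat q)\le n\log2+\lambda+o(1)$. Let $U'$ be obtained from $U$ by deleting any polynomial number of strings. Since $-\log\hat q\ge0$ and $|U|/|U'|=1+2^{-\Omega(n)}$, the average of $-\log\hat q$ over $U'$ is also at most $n\log2+\lambda+o(1)$. The inequality of arithmetic and geometric means gives

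$$\hat q(U')\ge|U'|\,2^{-n}e^{-\lambda-o(1)}=(1-h)e^{-\lambda}-o(1).\tag{15}$$

**Item 3.** We may take $\eta$ rational. Given $a$ and oracle access to a function, simulate the learner, enforcing the time bounds of the learner and of its generator. Produce each example by rejection sampling with at most $n$ trials, and answer each query with at most one oracle call.

Then draw $n$ outputs from $\hat q$, one at a time. If an output equals $x(v)$ for a $v$ on which the function has not yet been evaluated, evaluate it. Score $h$ if $v$ is good and $-(1-h)$ if $v$ is bad. In every other case score $0$. Accept if the average score exceeds $(1-h)\eta/2$.

For a random function, each new value is uniform given the past. So each score has conditional mean $O(1/n)$, and by Azuma's inequality we accept with probability $o(1)$.

For the function $f$, suppose that the learner's output violates item 3. By (15), each score has conditional mean at least

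$$h(1-h)e^{-\lambda}-o(1)-(1-h)(he^{-\lambda}-\eta)=(1-h)\eta-o(1).$$

By Azuma's inequality, we then accept with probability $1-o(1)$. Fact 5 therefore implies that item 3 is violated with probability $o(1)$. $\square$
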